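# A short convergence proof for the Chen–Pan descent method for strongly monotone complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Chen and Pan proved that a derivative-free descent method, built on the $p$-norm version of the Fischer-Burmeister function, is globally convergent for nonlinear complementarity problems with a continuously differentiable, strongly monotone map $F$. We give a shorter, self-contained proof for every $p\in(1,+\infty)$. Subtracting $\min\{x,F(x)\}$ from both $x$ and $F(x)$ gives the NCP property and an explicit bound on the level sets, each by a single estimate. Convergence then follows by testing one fixed step-size near an accumulation point. The convergence proof never differentiates $F$, so it also covers locally Lipschitz, strongly monotone maps.

**Keywords** NCP · Generalized Fischer-Burmeister function · Natural residual · Descent method

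## 1 Introduction

Given a map $F:\mathbb R^n\to\mathbb R^n$, the nonlinear complementarity problem (NCP) asks for a vector $x$ with

$$x\ge 0,\qquad F(x)\ge 0,\qquad \langle x,F(x)\rangle=0. \tag{1}$$

It can be turned into a minimization problem by means of the following notion.

**Definition 1.1** *An NCP-function is a function $\phi:\mathbb R^2\to\mathbb R$ whose zeros are exactly the pairs $(a,b)$ with $a\ge0$, $b\ge0$ and $ab=0$, that is, with $\min\{a,b\}=0$.*

For $p\in(1,+\infty)$, Chen and Pan [2] studied the functions

$$\phi_p(a,b):=\|(a,b)\|_p-(a+b),\qquad \psi_p:=\tfrac12\phi_p^2,\qquad \Psi_p(x):=\sum_{i=1}^n\psi_p(x_i,F_i(x)), \tag{2}$$

where $\phi_2$ is the Fischer-Burmeister function. Their analysis leads up to a convergence theorem [2, Proposition 4.1] for a method that decreases $\Psi_p$ using only values of $F$. It states that if $F$ is continuously differentiable and strongly monotone, then an infinite sequence of iterates has an accumulation point, and all its accumulation points solve (1).

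Results of this kind go back to Geiger and Kanzow [8] and Jiang [9]. Fischer [7] treated a derivative-free method for $p=2$ and locally Lipschitz monotone maps. Chen, Gao and Pan [1] later obtained a local R-linear rate with a penalized merit function and a different direction.

The proof in [2] follows the standard pattern, and most of its work lies in two steps.

1. The level sets of $\Psi_p$ are shown to be bounded by the method of [5, 8]. One takes an unbounded sequence, isolates its unbounded coordinates, builds an auxiliary bounded sequence, and applies a divergence lemma for $\phi_p$ quoted from [14].
2. Accumulation points are treated in two cases, according to whether the step-sizes stay away from zero. The second case takes a limit of difference quotients with a moving base point, which relies on the continuity of $\nabla\Psi_p$.

In this paper we replace both steps. For the first, let $r=\min\{x,F(x)\}$ be the natural residual. Applying strong monotonicity to the two points $x$ and $r$ gives directly

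$$\|x\|\le\|r\|+\mu^{-1}\|r-F(r)\|,$$

where $\mu$ is the modulus. One use of the triangle inequality bounds $r$ in terms of $\Psi_p(x)$. For the second step, we observe that a step-size which passes the line search strictly at a point also passes it nearby. The case of vanishing step-sizes therefore never has to be analyzed. The result is Proposition 4.1 below, which contains the theorem of Chen and Pan. Its proof uses only elementary calculus.

Several ingredients have precedents. The comparison (4) between $\phi_p$ and the minimum is due to Tseng [14] for $p=2$ and is known for general $p$; see [1]. Here it is derived without distinguishing signs. The complementarity of $x-r$ and $F(x)-r$ underlies the classical residual error bounds [4, 11]. Those bounds compare $x$ with a solution and need a global Lipschitz constant, so they do not give the theorem at full strength. Closest to our level-set estimate is the result of Peng and Fukushima [12] that the D-gap function, which is comparable to the squared natural residual, has bounded level sets for strongly monotone variational inequalities. We have not compared their proof with ours, and we claim no priority for the estimate taken alone. The fixed-step argument is a classical device for Armijo rules; see Polak [13]. Our contribution is the short, complete proof obtained from these elements.

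In what follows, $p\in(1,+\infty)$ is fixed, $\|\cdot\|$ is the Euclidean norm, and the minimum of two vectors is taken componentwise. We write $\nabla_a$ and $\nabla_b$ for the partial derivatives of a function on $\mathbb R^2$, and $\nabla F(x)$ for the transposed Jacobian when it exists.

## 2 Preliminaries

Only the following definitions are needed.

**Definition 2.1** *Let $\mu>0$. The map $F$ is called*

(a) *monotone if $\langle x-y,F(x)-F(y)\rangle\ge0$ for all $x,y$;*

(b) *strongly monotone with modulus $\mu$ if $\langle x-y,F(x)-F(y)\rangle\ge\mu\|x-y\|^2$ for all $x,y$;*

(c) *a $P_0$-function if, whenever $x\ne y$, some index $i$ has $x_i\ne y_i$ and $(x_i-y_i)(F_i(x)-F_i(y))\ge0$;*

(d) *a uniform $P$-function with modulus $\mu$ if $\max_i\,(x_i-y_i)(F_i(x)-F_i(y))\ge\mu\|x-y\|^2$ for all $x,y$.*

Clearly (b) implies (a), and (a) implies (c). Notions (c) and (d) serve only to recover the results of [2] on stationary points and level sets in full generality. Recall also that a continuously differentiable map is locally Lipschitz.

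## 3 The NCP functions and their properties

We begin with two scalar lemmas and then turn to $\Psi_p$.

**Lemma 3.1** *Let $(a,b)\in\mathbb R^2$ and $r=\min\{a,b\}$. Then*

$$|\phi_p(a,b)+2r|\le 2^{1/p}|r|. \tag{3}$$

*Consequently,*

$$(2-2^{1/p})|r|\le|\phi_p(a,b)|\le(2+2^{1/p})|r|. \tag{4}$$

*In particular, $\phi_p$ is an NCP-function, and $\Psi_p(x)=0$ exactly when $x$ solves (1).*

*Proof* One entry of $(a-r,b-r)$ is zero and the other is nonnegative, so the $p$-norm of this pair is $a+b-2r$. Hence

$$|\phi_p(a,b)+2r|=\big|\,\|(a,b)\|_p-\|(a-r,b-r)\|_p\big|\le\|(r,r)\|_p=2^{1/p}|r|.$$

The other assertions follow because $2^{1/p}<2$. □

**Lemma 3.2** *The function $\psi_p$ is continuously differentiable. Its gradient vanishes where $\phi_p=0$, and $\nabla_a\psi_p\cdot\nabla_b\psi_p>0$ where $\phi_p\neq0$.*

*Proof* Away from the origin, $\phi_p$ is continuously differentiable, $\nabla\psi_p=\phi_p\nabla\phi_p$, and

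$$\nabla_a\phi_p(a,b)=\operatorname{sgn}(a)\left(\frac{|a|}{\|(a,b)\|_p}\right)^{p-1}-1\in[-2,0].$$

This derivative is zero only if $a>0$ and $b=0$, in which case $\phi_p(a,b)=0$. The same holds with $a$ and $b$ exchanged. Thus both partial derivatives of $\phi_p$ are negative where $\phi_p\ne0$, which proves the assertions away from the origin.

As $w\to0$ in $\mathbb R^2$, we have $\phi_p(w)=O(\|w\|)$. Hence $\psi_p(w)=O(\|w\|^2)$ and $\nabla\psi_p(w)=O(\|w\|)$. The first estimate gives $\nabla\psi_p(0)=0$, and the second gives continuity of the gradient there. □

The shift used in Lemma 3.1 also bounds the level sets.

**Proposition 3.1** *Let $F$ be continuous, and either strongly monotone or a uniform $P$-function, with modulus $\mu$. For $x\in\mathbb R^n$ and $r=\min\{x,F(x)\}$, we have*

$$\|x\|\le\|r\|+\mu^{-1}\|r-F(r)\|. \tag{5}$$

*Moreover, the set $\{x\mid\Psi_p(x)\le\gamma\}$ is bounded for every $\gamma\in\mathbb R$.*

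*Proof* For each $i$ we have $x_i=r_i$ or $F_i(x)=r_i$, so

$$(x_i-r_i)(F_i(x)-F_i(r))=(x_i-r_i)(r_i-F_i(r)).$$

Take the sum over $i$ if $F$ is strongly monotone, and the maximum if $F$ is a uniform $P$-function. Either way,

$$\mu\|x-r\|^2\le\|x-r\|\,\|r-F(r)\|,$$

which gives (5). If $\Psi_p(x)\le\gamma$, then $\|r\|\le\sqrt{2\gamma}/(2-2^{1/p})$ by (4). The right side of (5) is a continuous function of $r$, so it is bounded on this ball. □

Define vectors $u(x),v(x)\in\mathbb R^n$ by

$$u_i(x):=\nabla_a\psi_p(x_i,F_i(x)),\qquad v_i(x):=\nabla_b\psi_p(x_i,F_i(x)).$$

They depend continuously on $x$ when $F$ is continuous. By Lemmas 3.1 and 3.2,

$$\langle u(x),v(x)\rangle>0\quad\text{whenever $x$ does not solve (1)}. \tag{6}$$

The next result is [2, Proposition 3.4]. It is not used in the convergence proof and is included for completeness. The argument is a direct form of classical facts about $P_0$-matrices and $P_0$-functions [6, 10].

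**Proposition 3.2** *If $F$ is a differentiable $P_0$-function, in particular a differentiable monotone map, then every stationary point of $\Psi_p$ solves (1).*

*Proof* Suppose that $x$ is stationary but not a solution, and write $u=u(x)$, $v=v(x)$. By Lemma 3.2, $u=Dv$ for a diagonal matrix $D$ with positive diagonal entries. Therefore

$$0=\nabla\Psi_p(x)=(D+\nabla F(x))v.$$

Since $v\ne0$ by (6), this matrix is singular, and so is its transpose. Choose $h\ne0$ with $\nabla F(x)^Th=-Dh$. For small $t>0$ and every $i$ with $h_i\ne0$,

$$th_i\,(F_i(x+th)-F_i(x))=-t^2D_{ii}h_i^2+o(t^2)<0.$$

This contradicts Definition 2.1(c). □

## 4 The descent method

The method of [2] moves from $x$ in the direction $-v(x)$. We first show that short steps pass its line search strictly.

**Lemma 4.1** *Let $F$ be monotone and locally Lipschitz, and let $\sigma\in(0,1)$. If $x$ does not solve (1), then for all sufficiently small $t>0$,*

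$$\Psi_p(x-tv(x))<(1-\sigma t^2)\Psi_p(x). \tag{7}$$

*Proof* Write $u=u(x)$, $v=v(x)$ and $\Delta_t=F(x-tv)-F(x)$. The Lipschitz condition gives $\Delta_t=O(t)$, and monotonicity gives $\langle v,\Delta_t\rangle\le0$. Expanding $\psi_p$ to first order at each $(x_i,F_i(x))$, we obtain

$$\Psi_p(x-tv)-\Psi_p(x)=-t\langle u,v\rangle+\langle v,\Delta_t\rangle+o(t)\le-t\langle u,v\rangle+o(t).$$

Now (7) follows from (6), because $\sigma t^2\Psi_p(x)=o(t)$. □

**Algorithm 4.1** (Chen and Pan [2])

(Step 0) Fix $x^0\in\mathbb R^n$, $\varepsilon\ge0$ and $\sigma,\beta\in(0,1)$. Put $k:=0$.

(Step 1) Terminate if $\Psi_p(x^k)\le\varepsilon$.

(Step 2) Put $d^k:=-v(x^k)$.

(Step 3) Let $t_k$ be the largest $t\in\{1,\beta,\beta^2,\ldots\}$ for which

$$\Psi_p(x^k+td^k)\le(1-\sigma t^2)\Psi_p(x^k).$$

(Step 4) Put $x^{k+1}:=x^k+t_kd^k$, increase $k$ by one, and return to Step 1.

For monotone, locally Lipschitz $F$, Lemma 4.1 shows that Step 3 is well defined. As in [2], we take $\varepsilon=0$. A terminating run then ends at a solution by Lemma 3.1, so only infinite runs remain.

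**Proposition 4.1** *Let $F$ be monotone and locally Lipschitz, and let $\{x^k\}$ be an infinite sequence produced by Algorithm 4.1 with $\varepsilon=0$.*

(a) *Every accumulation point of $\{x^k\}$ solves (1).*

(b) *If $F$ is strongly monotone, then $\{x^k\}$ has an accumulation point. In fact, it converges to the unique solution of (1).*

*Proof* (a) Let $x^*$ be an accumulation point. The sequence $\{\Psi_p(x^k)\}$ is nonincreasing, so it converges to $\Psi_p(x^*)$. Suppose that $\Psi_p(x^*)>0$. By Lemma 4.1, we can fix $t=\beta^m$ such that (7) holds at $x^*$. For this $t$, both sides of (7) are continuous in $x$, so (7) holds at $x^k$ for infinitely many $k$. For these $k$, Step 3 gives $t_k\ge t$, and hence

$$\Psi_p(x^{k+1})\le(1-\sigma t^2)\Psi_p(x^k).$$

In the limit, $\Psi_p(x^*)\le(1-\sigma t^2)\Psi_p(x^*)$, a contradiction.

(b) Since $\Psi_p(x^k)\le\Psi_p(x^0)$, the sequence is bounded by Proposition 3.1 and so has an accumulation point. Together with (a), this already proves the theorem of Chen and Pan. For the last assertion, note that any two solutions $x,y$ satisfy

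$$\mu\|x-y\|^2\le\langle x-y,F(x)-F(y)\rangle=-\langle x,F(y)\rangle-\langle y,F(x)\rangle\le0.$$

Thus the bounded sequence $\{x^k\}$ has exactly one accumulation point, and it converges to that point. □

## 5 Final remarks

The convergence proof consists of Lemmas 3.1, 3.2 and 4.1 and Propositions 3.1 and 4.1. Of these, Lemma 3.2 is essentially the computation in [2, Proposition 3.2]. The rest does without the divergence lemma, the index set and auxiliary sequence, the Jacobian characterization of monotonicity, and the case distinction on step-sizes. It assumes neither a global Lipschitz constant nor the existence of a solution, which is instead a consequence of Proposition 4.1(b).

Lemma 3.1 and Propositions 3.1 and 3.2 also recover the results on zeros, level sets and stationary points in [2, Propositions 3.3–3.5]. Since the algorithm is unchanged, we refer to [2, Sect. 5] for its numerical behavior. Like the original proof, ours gives no rate of convergence.
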